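# Fair Classification with an Untrusted Model: Optimal Calibration Sample Size for Arbitrary Group Structures, and the Cost of Group-Blindness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample post-processing methods promise a classifier that is fair whether or not a pretrained model is correct, and accurate when it is. With many or overlapping groups, the standard way to keep this promise is a uniform deviation bound. We ask how many calibration samples are actually needed.

We answer this question for every demographic parity criterion given by a seminorm of the group acceptance rates, on an arbitrary attribute space. The population law of the sensitive attribute is assumed known, the rest of the distribution is unrestricted, and accuracy is required when the pretrained model is correct. A single variational quantity determines the optimal group-blind sample size, up to absolute constant factors in the sample size, the tolerance and the excess risk. When all unions of $K$ equally likely groups are protected, the sample size grows like $\sqrt K$, and we find the exact order of the cost of group-blindness.

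These results rest on a general theorem about hypothesis testing. For a simple null and any family of alternatives with uniformly bounded likelihood ratios, the second-moment lower bound, optimized over priors, equals the sample complexity up to a factor that depends only on the likelihood ratio bound.

## 1 Introduction

Classifiers used in admissions, hiring and lending are expected to treat demographic groups comparably. The relevant groups are often numerous and overlapping, since parity for each attribute separately can hide large disparities on intersections (Kearns et al., 2018). Sensitive attributes are also costly to collect, and their use at prediction time may be prohibited.

Hou and Zhang (2024) formulated a finite-sample guarantee for this setting. An algorithm receives a black-box model and $n$ calibration samples. Its output must have unfairness at most $\alpha$ with probability $1-\delta$, however poor the black box is. Its excess risk should be small when the black box is good. For two groups under equality of opportunity, they showed that the group-blind cost of calibration is of order $1/(\alpha\sqrt n)$ in the worst case. For more groups they gave an upper bound and left the optimal rate open.

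The two halves of this guarantee are asymmetric. A good black box already predicts the disparities, so the calibration sample only has to expose a bad one. This can be much easier than estimating every disparity. We therefore ask:

> *For an arbitrary system of protected groups, how many samples are needed to obtain finite-sample fairness from a model that cannot be trusted, and how does the answer depend on group-blindness?*

We study demographic parity with a known attribute distribution, and measure accuracy when the model is correct. There are three contributions.

1. We characterize the optimal group-blind calibration sample size for every seminorm unfairness measure. For excess risk $\epsilon\le1/24$ and $\delta\le1/4$,
$$\tfrac17\,\mathcal N(2\alpha,6\epsilon,\delta)\ \le\ n^{\rm blind}(\alpha,\epsilon,\delta)\ \le\ 160\,\mathcal N(\alpha,\epsilon,\delta)+1, \tag{1}$$
where $\mathcal N$ is defined in (2) through inner products between acceptance-rate functions. The lower bound covers all algorithms. No margin, smoothness or VC condition is used.

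2. We prove that the second-moment method determines the sample complexity of every goodness-of-fit problem with bounded likelihood ratios, at every error level $\delta\le1/4$. The method is classically a source of lower bounds. We show that a test exists as soon as the sample size exceeds a constant multiple of the best bound it can give.

3. We evaluate (1) for four unfairness measures. When all unions of $K$ equally likely groups are protected, group-blindness multiplies the sample size by a factor of order $(\alpha\vee\epsilon)^{-2}$, whatever $K$ and $\delta$ are.

### 1.1 Related Works

Proposing a classifier and then submitting it to a safety test is the design of Thomas et al. (2019). Asymptotically calibrated constraints and audits are developed by Xue et al. (2022), Cherian and Candès (2024), and Tang et al. (2026). Monteiro Paes et al. (2024) obtain square-root dependence on the number of groups for testing one particular fairness criterion. The closest work is Hou and Zhang (2024), from which we take the fairness requirement and the comparison of scenarios. Table 1 lists the differences.

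| Property | Hou and Zhang (2024) | This paper |
|---|---|---|
| Finite-sample fairness with an incorrect black box | ✓ | ✓ |
| Arbitrary attribute space and group structure | ✗ | ✓ |
| Matching lower bound beyond two groups | ✗ | ✓ |
| Unknown attribute distribution | ✓ | ✗ |
| Rates for training the black box | ✓ | ✗ |
| Fairness notions that condition on the label | ✓ | ✗ |

*Table 1: Comparison with the closest work.*

That checking can be cheaper than estimating is well known in identity testing (Paninski, 2008; Diakonikolas et al., 2018) and in the verification of learning (Goldwasser et al., 2021). The square-root rates in Section 4 have the same origin. For the related problem of testable learning, Gollakota et al. (2023) give general upper and lower bounds that differ quadratically.

The second-moment method is treated by Ingster and Suslina (2003), and is applied to combinatorial alternatives by Addario-Berry et al. (2010). Its tightness is usually established one problem at a time. We know of no earlier general converse like Theorem 1. The nearest result known to us is qualitative: Shamov (2016) shows that absolute continuity of a Gaussian mixture forces polynomial moments of the overlap, after a change of prior. Our passage from samples to Gaussian noise follows the idea of "less noisy" channel comparison (Makur and Polyanskiy, 2018). It uses derivative identities of the kind found by Verdú (2010) and Atar and Weissman (2012).

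**Organization.** Section 2 sets up the problem. Section 3 presents the testing theorem, the algorithm and the lower bound. Section 4 gives explicit rates and the cost of group-blindness. Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Preliminaries

### 2.1 Model Set-up

An individual has covariates $X\in\mathcal X$, a sensitive attribute $A\in\mathcal A$ and a label $Y\in\{0,1\}$. The measurable space $\mathcal A$ is arbitrary, and $\mathcal X$ contains at least two measurable points. The law $\mu$ of $A$ is known, for example from a census. Let $\mathscr P_\mu$ be the set of all laws of $(X,A,Y)$ with this marginal.

A randomized classifier $f(X,A)\in[0,1]$ is the probability of predicting 1. It is *group-blind* if it ignores $A$, while a *group-aware* classifier may use $A$. Its risk and its *acceptance profile* under $P$ are
$$\mathcal R_P(f)=\mathbb E_P|f(X,A)-Y|,\qquad q_{f,P}(a)=\mathbb E_P[f(X,A)\mid A=a].$$

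**Definition 1 (Unfairness Measure).** Let $\|\cdot\|_{\mathcal U}$ be a seminorm on $L^\infty(\mu)$ that vanishes on constants. The unfairness of $f$ is $\mathcal U_P(f)=\|q_{f,P}\|_{\mathcal U}$.

**Example 1.** Write $\bar q=\int q\,d\mu$.

- For finitely many groups, $\max_a|q(a)-\bar q|$ is the multi-class demographic parity measure of Hou and Zhang (2024).
- For any family $\mathcal G$ of groups, $\sup_{G\in\mathcal G}|\int_G(q-\bar q)\,d\mu|$ is the subgroup measure of Kearns et al. (2018). If $\mathcal G$ contains all measurable sets, it equals $\frac12\int|q-\bar q|\,d\mu$.
- The standard deviation of $q(A)$ is another choice.

For a scenario $G\in\{{\rm aware},{\rm blind}\}$, let $\mathcal R^{*G}_{\alpha,P}$ be the infimum of the risk over classifiers of that type with $\mathcal U_P(f)\le\alpha$.

An algorithm receives a *working model* $P_0\in\mathscr P_\mu$, which plays the role of the black box, and $n$ i.i.d. samples from the true law $P$. It may be randomized, and it returns a classifier $\hat f$ of type $G$.

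**Definition 2 (Calibration Sample Size).** An algorithm is *$(\alpha,\delta)$-fair* if
$$\mathbb P\big(\mathcal U_P(\hat f)\le\alpha\big)\ge1-\delta\qquad\text{for all }P_0,P\in\mathscr P_\mu .$$
It is *$(\epsilon,\delta)$-accurate* if
$$\mathbb P\big(\mathcal R_P(\hat f)\le\mathcal R^{*G}_{\alpha,P}+\epsilon\big)\ge1-\delta\qquad\text{whenever }P=P_0 .$$
We write $n^G(\alpha,\epsilon,\delta)$ for the least $n$ at which some algorithm has both properties, and set it to $\infty$ if there is none.

### 2.2 Notation

Throughout, $\alpha>0$, $\epsilon\in(0,1]$, $\delta\in(0,1/4]$ and $\ell=\log(1/\delta)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the ambient Hilbert space, which is $L^2(\mu)$ for functions of $A$. All priors are finitely supported. A *$\delta$-test* is a possibly randomized test whose error probability is at most $\delta$ under the null and under every alternative. The relations $\lesssim$ and $\asymp$ hide absolute constants.

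## 3 A Unified Framework for Arbitrary Sensitive Attributes

In this section we introduce a measure of how hard a set of errors is to detect. We then build a post-processing algorithm around it and prove that the algorithm is optimal in the sense of (1).

### 3.1 The Detection Threshold

**Definition 3 (Detection Threshold).** Let $\Theta$ be a subset of a Hilbert space. For a prior $\pi$ on $\Theta$ and $s\ge0$, put
$$\mathcal E_s(\pi)=\iint e^{s\langle h,h'\rangle}\,d\pi(h)\,d\pi(h').$$
The detection threshold of $\Theta$ is
$$N_\delta(\Theta)=\sup\{s\ge0:\ \mathcal E_s(\pi)\le1/\delta\text{ for some prior }\pi\text{ on }\Theta\},$$
with $N_\delta(\emptyset)=0$.

The threshold is large when $\Theta$ contains short vectors, or many nearly orthogonal ones. It depends only on inner products, and $N_\delta(c\Theta)=c^{-2}N_\delta(\Theta)$.

**Theorem 1 (Tightness of the Second-Moment Method).** *Let $Q_0$ be any probability measure and $B\ge1$. Let $\Theta\subset L^2(Q_0)$ be any set of mean-zero functions with $0\le1+h\le B$. Consider testing $Q_0$ against $\{(1+h)Q_0:h\in\Theta\}$ from $n$ i.i.d. samples.*

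1. *If a $\delta$-test exists, then $n\ge N_\delta(\Theta)/2$.*
2. *If $n>80B\,N_\delta(\Theta)$, then a $\delta$-test exists.*

Part 1 is the classical argument. Part 2 is the new statement, and it needs no convexity, symmetry or entropy condition on $\Theta$.

**Remark 1 (Proof Sketch).** If no test exists, some mixture of alternatives overlaps with the null. Its second moment may still be enormous because of rare samples, and truncating those samples does not leave a mixture of alternatives. We first show that the overlap persists when the samples are replaced by an observation in Gaussian noise. There the truncation set is convex, so its probability is log-concave in the mean. After halving the signal, this lets us truncate the prior in place of the data.

### 3.2 Post-processing Algorithm

Suppose the working model predicts the profile $q_0$ for a proposed classifier. The prediction errors that would make this classifier unfair form the set
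$$\Theta(q_0,\alpha)=\{q-q_0:\ q:\mathcal A\to[0,1]\text{ measurable},\ \|q\|_{\mathcal U}>\alpha\}.$$
The quantity in (1) is the largest detection threshold among profiles that leave a fraction $\epsilon$ of the tolerance unused:
$$\mathcal N(\alpha,\epsilon,\delta)=\sup\big\{N_\delta(\Theta(q_0,\alpha)):\ q_0:\mathcal A\to[0,1],\ \|q_0\|_{\mathcal U}\le(1-\epsilon)\alpha\big\}. \tag{2}$$

For $h:\mathcal A\to[-1,1]$, let $Q_h$ be the law of $(A,S)$, where $A\sim\mu$ and $S\in\{-1,1\}$ has conditional mean $h(A)$.

**Algorithm 1 (Post-processing with an Untrusted Model).**

- **Input:** The working model $P_0$, the samples, the levels $\alpha,\epsilon,\delta$, and the scenario $G$.
- **Step 1:** Choose $f_0$ of type $G$ with $\mathcal U_{P_0}(f_0)\le\alpha$ and $\mathcal R_{P_0}(f_0)\le\mathcal R^{*G}_{\alpha,P_0}+\epsilon/2$. Set $f_1=(1-\epsilon)f_0+\epsilon/2$ and $q_0=q_{f_1,P_0}$.
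- **Step 2:** Independently for each $i$, draw $S_i\in\{-1,1\}$ with mean $f_1(X_i,A_i)-q_0(A_i)$.
- **Step 3:** Among the tests that accept with probability at most $\delta$ under $Q_h^{\otimes n}$ for every $h\in\Theta(q_0,\alpha)$, take one that is most likely to accept under $Q_0^{\otimes n}$. Apply it to $(A_i,S_i)_{i\le n}$.
- **Output:** $\hat f=f_1$ if the test accepts, and $\hat f\equiv1/2$ otherwise.

Step 2 is what removes distributional assumptions. The law $P$ may be singular with respect to $P_0$, yet the pairs $(A_i,S_i)$ always have likelihood ratio at most 2 with respect to $Q_0$.

#### 3.2.1 Fairness Guarantee

**Theorem 2 (Fairness Guarantee).** *In both scenarios and for every $n$, Algorithm 1 is well defined and $(\alpha,\delta)$-fair.*

After a rejection, the constant output may be replaced by that of any other $(\alpha,\delta)$-fair algorithm. By a union bound, the combination is $(\alpha,2\delta)$-fair.

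#### 3.2.2 Excess Risk Analysis

**Theorem 3 (Upper Bound).** *Suppose $n>160\,N_\delta(\Theta(q_0,\alpha))$. For every $P\in\mathscr P_\mu$, Algorithm 1 returns $f_1$ with probability at least*
$$1-\sqrt{\delta\exp\big(n\|q_{f_1,P}-q_0\|_2^2\big)}.$$
*If $P=P_0$, its excess risk is at most $\epsilon$ with probability at least $1-\delta$. In particular, $n^G(\alpha,\epsilon,\delta)\le160\,\mathcal N(\alpha,\epsilon,\delta)+1$ in both scenarios.*

Passing the test therefore depends on only one feature of the working model, namely its prediction for the profile of $f_1$.

### 3.3 Minimax Lower Bound

The next theorem gives a lower bound at each individual model, and a minimax lower bound over all group-blind algorithms.

**Theorem 4 (Lower Bound).**

1. *Fix $P_0\in\mathscr P_\mu$ and a $\{0,1\}$-valued classifier $f$ whose profile $q_0=q_{f,P_0}$ takes values in $[b,1-b]$, where $b>0$. If an $(\alpha,\delta)$-fair algorithm returns $f$ with probability at least $1-\delta$ when $P=P_0$, then*
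$$n\ge\tfrac12b(1-b)\,N_\delta(\Theta(q_0,\alpha)).$$
2. *If $\epsilon\le1/24$, then $n^{\rm blind}(\alpha,\epsilon,\delta)\ge\frac17\,\mathcal N(2\alpha,6\epsilon,\delta)$.*

Theorem 3 and part 2 give (1). Part 2 includes algorithms that use the calibration data to choose or retrain the classifier.

**Remark 2 (Instance Optimality).** Steps 2 and 3 can be applied to any proposed classifier. For a deterministic classifier whose acceptance rates stay away from 0 and 1, part 1 shows that they use the optimal number of samples, up to a constant factor, at every working model. No change of tolerance is involved.

## 4 Applications

In this section we assume $\alpha\le1/32$, $\epsilon\le1/24$ and $\delta\le1/8$.

### 4.1 Group-Blind Sample Sizes

**Corollary 1.** *In cases 1–3, let $\mu$ be uniform on $K$ groups, with $K$ a multiple of 4.*

1. *For the largest disparity, $\|q\|_{\mathcal U}=\max_a|q(a)-\bar q|$,*
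$$n^{\rm blind}\asymp\frac{K\log(K/\delta)}{\alpha^2\epsilon^2}.$$
2. *For subgroup fairness over all unions of groups, $\|q\|_{\mathcal U}=\frac12\int|q-\bar q|\,d\mu$,*
$$n^{\rm blind}\asymp\frac{\sqrt{K\ell}+\ell}{\alpha^2\epsilon^2}.$$
3. *For the standard deviation, $\|q\|_{\mathcal U}=\|q-\bar q\|_2$,*
$$n^{\rm blind}\asymp\frac{\sqrt{K\ell}}{\alpha^2\epsilon}+\frac{\ell}{\alpha^2\epsilon^2}.$$
4. *For subgroup fairness over all halfspaces, with $\mu=N(0,I_d)$,*
$$\frac{d+\ell}{\alpha^2}\lesssim n^{\rm blind}\lesssim\frac{d+\ell}{\alpha^2\epsilon^2}.$$

**Remark 3.** In case 1, the margin of Hou and Zhang (2024, Section A.2), combined with their bound $1/\alpha$ on the Lagrange multiplier, calls for order $K(K+\ell)/(\alpha\epsilon)^2$ samples. In case 2, empirical unfairness can deviate by order $\sqrt{K/n}$ even for a single classifier, so a margin based on that deviation calls for a sample size linear in $K$.

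Cases 2 and 4 show that the VC dimension of the group family does not determine the answer. At fixed $\alpha,\epsilon,\delta$, the sample size grows like its square root in one case and linearly in the other.

### 4.2 The Cost of Group-Blindness

**Theorem 5 (Cost of Group-Blindness).** *In case 2 of Corollary 1,*
$$n^{\rm aware}(\alpha,\epsilon,\delta)\asymp\frac{\sqrt{K\ell}+\ell}{(\alpha\wedge\epsilon)^2},\qquad\text{and hence}\qquad\frac{n^{\rm blind}}{n^{\rm aware}}\asymp\frac1{(\alpha\vee\epsilon)^2}.$$

Both scenarios lead to the same testing problem, and they differ in the price of making room for the test. A group-aware classifier can lower its unfairness by $\Delta\le\alpha$ at a cost of order $\Delta$, by adjusting each group separately. A group-blind classifier may have to shrink all its predictions, at a cost of order $\Delta/\alpha$. This gap remains although the working model is exactly right, so it does not come from errors in estimating the law of $A$ given $X$.

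## 5 Discussion

We have determined the calibration cost of finite-sample, group-blind demographic parity for arbitrary group structures, when the attribute distribution is known and accuracy is measured under a correct model. Several questions remain.

First, Theorem 3 tolerates profile errors of order $\sqrt{\ell/n}$ in $L^2(\mu)$. Larger errors lead to a composite null, which Theorem 1 does not cover. A full minimax rate that includes training the model would require such an extension.

Second, an unknown $\mu$ produces unbounded likelihood ratios. The same difficulty arises for equality of opportunity when the law of $A$ given $Y=1$ is unknown.

Third, the general test comes from a minimax theorem, and we make no claim about its computational cost. Finally, we have matched the group-aware bounds only in the setting of Theorem 5.

---

# Supplement

Section A collects elementary facts, and Section B proves Theorem 1. The remaining sections prove the results on fairness.

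## A Elementary Properties of the Detection Threshold

**Lemma A.1.**

1. *For $t\in[0,1]$, $\mathcal E_{ts}(\pi)\le\mathcal E_s(\pi)^t$.*
2. *If $k_1$ and $k_2-k_1$ are positive semidefinite kernels, then $\iint e^{k_1}\,d\pi\,d\pi\le\iint e^{k_2}\,d\pi\,d\pi$.*
3. *Suppose alternatives indexed by $\Theta$ have likelihood ratios $\Lambda_h$ with respect to a null, and $\mathbb E_0\Lambda_h\Lambda_{h'}\le e^{s\langle h,h'\rangle}$. If a $\delta$-test exists, then $s\ge N_\delta(\Theta)/2$.*

*Proof.* Part 1 is Jensen's inequality. For part 2, the kernel $e^{k_2}-e^{k_1}=e^{k_1}(e^{k_2-k_1}-1)$ is positive semidefinite by the Schur product theorem.

For part 3, suppose $s<N_\delta(\Theta)/2$. By part 1, some prior has $\mathcal E_s(\pi)\le\delta^{-1/2}$. Let $L=\int\Lambda_h\,d\pi$, and let $\varphi$ be the rejection probability of the test. By Cauchy–Schwarz,
$$(1-\delta)^2\le(\mathbb E_0L\varphi)^2\le\mathbb E_0L^2\cdot\mathbb E_0\varphi\le\sqrt\delta .$$
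This is false for $\delta\le1/4$. ∎

## B Proof of Theorem 1

For $n$ samples, $\mathbb E_0\Lambda_h\Lambda_{h'}=(1+\langle h,h'\rangle)^n$, and $1+\langle h,h'\rangle=\int(1+h)(1+h')\,dQ_0\ge0$. The product moment is therefore at most $e^{n\langle h,h'\rangle}$, and part 1 follows from Lemma A.1(3).

Part 2 needs two lemmas. On a finite-dimensional Euclidean space, let $\gamma_\theta=N(\theta,I)$ and $\lambda_\theta(y)=\exp(\langle\theta,y\rangle-\|\theta\|_2^2/2)$, so that $\lambda_\theta=d\gamma_\theta/d\gamma_0$.

**Lemma B.1 (From Overlap to Second Moment).** *Let $\pi$ be a prior such that*
$$\int\Big(1\wedge\int\lambda_\theta\,d\pi(\theta)\Big)d\gamma_0\ge w>0.$$
*Then there is a prior $\pi'$, supported in the support of $\pi$, with $\mathcal E_{1/4}(\pi')\le32/w^3$.*

*Proof.* Define
$$M(y)=\int\lambda_{\theta/2}(y)\,d\pi(\theta),\qquad C=\{y:M(y)\le2/w\}.$$
The function $M$ is convex, so $C$ is convex. Since $\int M\,d\gamma_0=1$, Markov's inequality gives $\gamma_0(C^c)\le w/2$.

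The hypothesis implies $\gamma_0(C^c)+\int\gamma_\theta(C)\,d\pi(\theta)\ge w$. Hence $\int\gamma_\theta(C)\,d\pi(\theta)\ge w/2$, and the set
$$T=\{\theta:\gamma_\theta(C)\ge w/4\}$$
has $\pi(T)\ge w/4$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $(y,\theta)\mapsto\mathbb 1_C(y)e^{-\|y-\theta\|_2^2/2}$, this shows that $\theta\mapsto\gamma_\theta(C)$ is log-concave. Thus $T$ is convex.

Fix $\theta\in T$. Using $\lambda_a\lambda_b=e^{\langle a,b\rangle}\lambda_{a+b}$ and then the convexity of $T$,
$$\frac2w\ \ge\ \int_C M\,d\gamma_{\theta/2}\ =\ \int e^{\langle\theta,\theta'\rangle/4}\,\gamma_{(\theta+\theta')/2}(C)\,d\pi(\theta')\ \ge\ \frac w4\int_T e^{\langle\theta,\theta'\rangle/4}\,d\pi(\theta').$$
Let $\pi'=\pi(\cdot\mid T)$. Then $\int e^{\langle\theta,\theta'\rangle/4}\,d\pi'(\theta')\le32/w^3$ for every $\theta\in T$. Integrating over $\theta\sim\pi'$ completes the proof. ∎

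Now fix a prior $\pi$ on $\Theta$, and let $V\subset L^2(Q_0)$ be the finite-dimensional span of its support. Take the following independent objects:

- an i.i.d. sequence $Z_1,Z_2,\ldots$ from $Q_0$;
- a unit-rate Poisson process $(J_t)$;
- a standard Brownian motion $(W_s)$ in $V$.

Define
$$\Lambda_h=\prod_{i\le J_t}\big(1+h(Z_i)\big)\cdot e^{\langle h,W_s\rangle-s\|h\|_2^2/2},\qquad L=\int\Lambda_h\,d\pi(h),\qquad H(t,s)=\mathbb E\frac{L}{1+L}.$$
Thus $L$ is the mixture likelihood ratio when one sees both a Poisson number of samples and a Gaussian observation.

**Lemma B.2 (From Samples to Gaussian Noise).** *For every $t_0\ge0$, $H(t_0,0)\le H(0,t_0/B)$.*

*Proof.* Let $\Phi(x)=x/(1+x)$ and $D=\int\Lambda_h\,h\,d\pi(h)\in V$. Then
$$\int D\,dQ_0=0,\qquad 0\le L+D(z)\le BL,\qquad\|D\|_2\le BL.$$

One further sample $z$ changes $L$ to $L+D(z)$. We have the identity
$$\Phi(x+u)-\Phi(x)-\Phi'(x)u=-\frac{u^2}{(1+x)^2(1+x+u)}.$$
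The linear term integrates to zero, so
$$\partial_tH=-\mathbb E\int\frac{D(z)^2}{(1+L)^2(1+L+D(z))}\,dQ_0(z)\ \le\ -\frac1B\,\mathbb E\frac{\|D\|_2^2}{(1+L)^3}.$$

In the variable $s$ we have $dL=\langle D,dW_s\rangle$. Since $\Phi''(x)=-2(1+x)^{-3}$ and $\Phi'(L)\|D\|_2$ is bounded, Itô's formula gives
$$\partial_sH=-\mathbb E\frac{\|D\|_2^2}{(1+L)^3}.$$

Conditioning on $J_t$ writes $H$ as a Poisson mixture of bounded functions of $s$, whose derivatives are continuous and uniformly bounded. Hence $H$ is continuously differentiable. Since $\partial_tH\le\partial_sH/B$, the function $t\mapsto H(t,(t_0-t)/B)$ is nonincreasing on $[0,t_0]$. ∎

*Proof of part 2.* The claim is trivial for empty $\Theta$. Suppose that no $\delta$-test exists with $n\ge1$ samples. We show that $N_\delta(\Theta)\ge n/(80B)$.

For a prior $\pi$, put
$$\omega_k(\pi)=\mathbb E\Big[1\wedge\int\prod_{i\le k}(1+h(Z_i))\,d\pi(h)\Big].$$
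For a dominated family, the least possible value of the type I error plus the worst type II error equals $\sup_\pi\omega_n(\pi)$ (Le Cam's theorem; see Kraft, 1955). This is the minimax theorem on the weak-* compact convex set of tests. By assumption the value is at least $\delta$, so we may fix $\pi$ with $\omega_n(\pi)\ge\delta/2$.

The mixture likelihood ratio is a martingale in $k$, so $\omega_k(\pi)$ is nonincreasing by Jensen's inequality. Markov's inequality gives $\mathbb P(J_{n/2}\le n)\ge1/2$. Since $\frac12(1\wedge x)\le\Phi(x)\le1\wedge x$, we obtain $H(n/2,0)\ge\delta/8$.

Put $s=n/(2B)$. Lemma B.2 gives $H(0,s)\ge\delta/8$. Therefore the law of $\theta=\sqrt s\,h$ under $\pi$ satisfies the hypothesis of Lemma B.1 with $w=\delta/8$. This yields a prior $\pi'$ on $\Theta$ with
$$\mathcal E_{s/4}(\pi')\le2^{14}\delta^{-3}\le\delta^{-10}.$$
By Lemma A.1(1), $\mathcal E_{s/40}(\pi')\le1/\delta$. Hence $N_\delta(\Theta)\ge s/40=n/(80B)$. ∎

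## C Proofs of Theorems 2 and 3

The law $Q_h$ has density $(a,\sigma)\mapsto1+\sigma h(a)\in[0,2]$ with respect to $Q_0$. The map sending $h$ to $\sigma h(a)$ is an isometry from $L^2(\mu)$ into the mean-zero functions in $L^2(Q_0)$. Under $P$, the pairs $(A_i,S_i)$ are i.i.d. from $Q_h$ with $h=q_{f_1,P}-q_0$.

*Proof of Theorem 2.* The tests allowed in Step 3 form a weak-* compact set, which contains the test that always rejects. Hence a maximizer exists.

The constant classifier has unfairness zero. If $\mathcal U_P(f_1)\le\alpha$, both possible outputs are fair. Otherwise $h\in\Theta(q_0,\alpha)$, and the test accepts with probability at most $\delta$. ∎

*Proof of Theorem 3.* By Theorem 1 with $B=2$, the test in Step 3 rejects with probability at most $\delta$ under $Q_0^{\otimes n}$. By Cauchy–Schwarz, it rejects under $Q_h^{\otimes n}$ with probability at most $\{\delta(1+\|h\|_2^2)^n\}^{1/2}$. This proves the first claim.

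If $P=P_0$, then $h=0$, and $f_1$ is returned with probability at least $1-\delta$. Since $|f_1-f_0|\le\epsilon/2$, its excess risk is at most $\epsilon$. Finally, $\|q_0\|_{\mathcal U}=(1-\epsilon)\,\mathcal U_{P_0}(f_0)\le(1-\epsilon)\alpha$, so $N_\delta(\Theta(q_0,\alpha))\le\mathcal N(\alpha,\epsilon,\delta)$. ∎

## D Proof of Theorem 4

**Lemma D.1.** *Let $f$ be $\{0,1\}$-valued, with profile $r_0\in[b,1-b]$ under $P_0\in\mathscr P_\mu$. Let $\Theta$ be a set of functions $h$ with $0\le r_0+h\le1$. Define*
$$P_h=(1+g_h)P_0,\qquad g_h=\frac{h(A)\,\{f(X,A)-r_0(A)\}}{r_0(A)\{1-r_0(A)\}}.$$
*Then $P_h\in\mathscr P_\mu$ and $q_{f,P_h}=r_0+h$. Any $\delta$-test of $P_0$ against $\{P_h:h\in\Theta\}$ needs $n\ge\frac12b(1-b)N_\delta(\Theta)$.*

*Proof.* The density $1+g_h$ equals $(r_0+h)/r_0$ on $\{f=1\}$ and $(1-r_0-h)/(1-r_0)$ on $\{f=0\}$. This gives the first two claims. Moreover,
$$\mathbb E_{P_0}g_hg_{h'}=\int\frac{hh'}{r_0(1-r_0)}\,d\mu ,$$
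and the weight $1/\{r_0(1-r_0)\}$ is at most $1/\{b(1-b)\}$. Lemma A.1(2) gives $N_\delta(\{g_h\})\ge b(1-b)N_\delta(\Theta)$. Now apply Theorem 1(1). ∎

*Proof of part 1.* Run the algorithm with working model $P_0$, and accept if it returns $f$. For $h\in\Theta(q_0,\alpha)$, the classifier $f$ is unfair under $P_h$. This is therefore a $\delta$-test, and Lemma D.1 applies. ∎

*Proof of part 2.* Fix $q_0:\mathcal A\to[0,1]$ with $\|q_0\|_{\mathcal U}\le2\alpha(1-6\epsilon)$. Put
$$\kappa=\frac1{2(1-6\epsilon)}\le\frac23,\qquad r_0=\frac12+\kappa\Big(q_0-\frac12\Big)\in\Big[\frac16,\frac56\Big].$$
Label two points of $\mathcal X$ by 0 and 1. Under $P_0$, let $X\mid A\sim{\rm Bernoulli}(r_0(A))$ and $Y=X$.

The classifier $x\mapsto x$ has risk zero and unfairness $\kappa\|q_0\|_{\mathcal U}\le\alpha$. Thus $\mathcal R^{*{\rm blind}}_{\alpha,P_0}=0$. Apply the construction of Lemma D.1 to this classifier, with $\Theta=\kappa\,\Theta(q_0,2\alpha)$. Each $h\in\Theta$ has $\|r_0+h\|_{\mathcal U}>2\kappa\alpha$.

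For any group-blind $f$, write $t=f(1)-f(0)$. Then
$$\mathcal R_{P_0}(f)\ge\frac{1-t}6,\qquad\mathcal U_{P_h}(f)=|t|\,\|r_0+h\|_{\mathcal U}.$$
If $\mathcal R_{P_0}(f)\le\epsilon$, then $t\ge1-6\epsilon$, and so $\mathcal U_{P_h}(f)>\alpha$ for every $h\in\Theta$.

Given a fair and accurate algorithm, accepting when $\mathcal R_{P_0}(\hat f)\le\epsilon$ is therefore a $\delta$-test. Lemma D.1 with $b=1/6$ gives
$$n\ge\frac5{72}\,\kappa^{-2}N_\delta(\Theta(q_0,2\alpha))\ge\frac17N_\delta(\Theta(q_0,2\alpha)).$$
Taking the supremum over $q_0$ completes the proof. ∎

## E Proof of Corollary 1

By (1), it suffices to bound $\mathcal N$.

**Upper bounds.** These hold for all $\epsilon\in(0,1]$. Every $h\in\Theta(q_0,\alpha)$ appearing in (2) has $\|h\|_{\mathcal U}>\epsilon\alpha$.

In cases 1–3, consider one observation from $N(\sqrt s\,h,I)$ in the $K$-dimensional space $L^2(\mu)$. By Lemma A.1(3), a $\delta$-test in this model implies $N_\delta\le2s$. We use two standard tests, with an absolute constant $C$:

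- the chi-square test detects all $h$ with $s\|h\|_2^2\ge C(\sqrt{K\ell}+\ell)$ (Baraud, 2002);
- for fixed unit vectors $v_1,\dots,v_m$, a union bound gives a test that detects all $h$ with $s\max_j\langle h,v_j\rangle^2\ge C\log(m/\delta)$.

In case 1, some group has $|h(a)|>\epsilon\alpha/2$. Use the second test with $v_a=\sqrt K\,\mathbb 1_{\{a\}}$.

In case 2, $\|h\|_2\ge2\|h\|_{\mathcal U}>2\epsilon\alpha$. Use the first test.

In case 3,
$$\epsilon\alpha^2\le\|q_0+h\|_{\mathcal U}^2-\|q_0\|_{\mathcal U}^2\le2\langle h,q_0-\bar q_0\rangle+\|h\|_2^2 .$$
So either $\|h\|_2^2\ge\epsilon\alpha^2/2$, or $\langle h,v\rangle\ge\epsilon\alpha/4$ for the unit vector $v$ along $q_0-\bar q_0$. Combine the two tests, each at level $\delta/2$.

In case 4, take samples from $Q_h$. The statistic
$$\sup_G\Big|\frac1n\sum_iS_i\{\mathbb 1_G(A_i)-\mu(G)\}\Big|$$
is within $C\sqrt{(d+\ell)/n}$ of $\|h\|_{\mathcal U}$ with probability $1-\delta$, by the uniform deviation inequality for VC classes. Theorem 1(1) then bounds $N_\delta$.

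**Lower bounds.** We bound $\mathcal N(\beta,e,\delta)$ for $\beta=2\alpha\le1/16$ and $e=6\epsilon\le1/4$. All profiles below lie in $[0,1]$ in this range. A point prior shows that $N_\delta(\Theta)\ge\ell/\|h\|_2^2$ for any $h\in\Theta$.

We also use the *paired prior of size $\tau$* (Paninski, 2008). On each of $m\le K/2$ disjoint pairs of groups, it independently sets $h=(\tau,-\tau)$ or $(-\tau,\tau)$ with equal probability. Elsewhere $h=0$. For this prior,
$$\mathcal E_s=\cosh(2s\tau^2/K)^m\le\exp(s^2\tau^4/K).$$
Hence any $\Theta$ containing its support satisfies
$$N_\delta(\Theta)\ge\frac{\sqrt{K\ell}\vee\ell}{\tau^2}. \tag{E.1}$$

*Case 1.* Let $q_0=\frac12\pm(1-e)\beta$ on the two halves of the groups. Let $h=\tau\mathbb 1_{\{a\}}$, with $\tau=3e\beta$ and $a$ uniform in the upper half. Then $\|q_0+h\|_{\mathcal U}\ge(1-e)\beta+\tau(1-1/K)>\beta$. Also
$$\mathcal E_s\le1+\frac2K\exp(s\tau^2/K)\le\frac1\delta\qquad\text{for }s=\frac K{\tau^2}\log\frac K{4\delta}.$$
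Since $K/\delta\ge16$, the logarithm is at least $\frac12\log(K/\delta)$.

*Case 2.* Let $q_0=\frac12\pm4(1-e)\beta$ on two quarters of the groups, and $q_0=\frac12$ on the remaining half. Put the paired prior of size $8e\beta$ on that half. Then $\|q_0\|_{\mathcal U}=(1-e)\beta$ and $\|q_0+h\|_{\mathcal U}=(1+e)\beta$. Apply (E.1).

*Case 3.* Take $q_0$ as in case 1. Pair all groups within each half, and use size $\beta\sqrt{2e}$. Then $\|q_0+h\|_{\mathcal U}^2=(1+e^2)\beta^2$, and (E.1) gives the first term. The single function $h=\pm2e\beta$, with the signs of $q_0-\frac12$, gives the second.

*Case 4.* Let $q_0=\frac12$ and $\tau=8\beta$, and let $m$ be the median of $|N(0,1)|$. For $w$ uniform on $\{\pm d^{-1/2}\}^d$, put
$$h_w(a)=\tau\,{\rm sgn}(|w^\top a|-m).$$
The halfspace $\{w^\top a>m\}$ shows that $\|h_w\|_{\mathcal U}\ge\tau/4>\beta$.

The function ${\rm sgn}(|x|-m)$ is even and has mean zero, so its Hermite expansion contains only even degrees of at least two. Hence $\langle h_w,h_{w'}\rangle\le\tau^2(w^\top w')^2$. The variable $w^\top w'$ is sub-Gaussian with variance proxy $1/d$, so $\mathbb E\exp\{d(w^\top w')^2/4\}\le\sqrt2$. Therefore $N_\delta\ge d/(4\tau^2)$. A point prior gives $N_\delta\ge\ell/\tau^2$. ∎

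## F Proof of Theorem 5

Here $\|q\|_{\mathcal U}=\frac12\int|q-\bar q|\,d\mu\le\int|q|\,d\mu$.

**Upper bound.** We change the construction of $f_1$ in Step 1. Let $q$ be the profile of $f_0$ under $P_0$, and put
$$\vartheta=1\wedge\frac{\epsilon}{4\alpha},\qquad q_0=q-\vartheta(q-\bar q).$$
On groups where $q_0<q$, set $f_1=f_0\,q_0/q$. On groups where $q_0>q$, set $1-f_1=(1-f_0)(1-q_0)/(1-q)$. Elsewhere set $f_1=f_0$.

Then $f_1$ is a group-aware classifier with profile $q_0$, and $\|q_0\|_{\mathcal U}\le(1-\vartheta)\alpha$. Within each group $f_1-f_0$ has constant sign, so
$$\mathbb E_{P_0}|f_1-f_0|=\vartheta\int|q-\bar q|\,d\mu\le2\vartheta\alpha\le\epsilon/2.$$
The proofs in Section C now give $n^{\rm aware}\le160\,\mathcal N(\alpha,\vartheta,\delta)+1$. By Section E, this is $\lesssim(\sqrt{K\ell}+\ell)/(\alpha\wedge\epsilon)^2$.

**Lower bound.** We use two working models with $Y=X$ and $X\mid A\sim{\rm Bernoulli}(r_0(A))$. In both, the classifier $x\mapsto x$ is $\alpha$-fair, so the optimal risk is zero. The alternatives $P_h$ are those of Lemma D.1 for this classifier.

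*First model.* Let $r_0=\frac12\pm4\alpha$ on two quarters of the groups, and $r_0=\frac12$ on the remaining half. Put the paired prior of size $12\epsilon$ on that half. Then $\|r_0+h\|_{\mathcal U}=\alpha+3\epsilon$ and $dP_h/dP_0\le2$. If $\mathcal R_{P_0}(f)\le\epsilon$, then
$$\|q_{f,P_h}-(r_0+h)\|_{\mathcal U}\le\mathcal R_{P_h}(f)\le2\epsilon,$$
so $f$ is unfair under $P_h$. Accepting when $\mathcal R_{P_0}(\hat f)\le\epsilon$ is thus a $\delta$-test. Lemma D.1 and (E.1) give $n\gtrsim(\sqrt{K\ell}+\ell)/\epsilon^2$.

*Second model.* Let $r_0\equiv\frac12$, and put the paired prior of size $\tau=8\alpha$ on all groups. For a classifier $f$, write $t(a)=f(1,a)-f(0,a)\le1$. Then
$$\mathcal R_{P_0}(f)=\frac12\int(1-t)\,d\mu,\qquad q_{f,P_h}-q_{f,P_0}=th.$$
If $\mathcal R_{P_0}(f)\le\epsilon$, then
$$\|th\|_{\mathcal U}\ge\|h\|_{\mathcal U}-\int(1-t)|h|\,d\mu\ge\tau\Big(\frac12-2\epsilon\Big)>2\alpha.$$
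Such an $f$ cannot be $\alpha$-fair under both $P_0$ and $P_h$. Accepting when $\mathcal R_{P_0}(\hat f)\le\epsilon$ and $\mathcal U_{P_0}(\hat f)\le\alpha$ is therefore a $2\delta$-test.

Since $\delta\le1/8$, Lemma D.1 and (E.1) apply at level $2\delta$, and $\log(1/(2\delta))\asymp\ell$. They give $n\gtrsim(\sqrt{K\ell}+\ell)/\alpha^2$.

The two models together prove the group-aware lower bound. Dividing the rate in Corollary 1(2) by the group-aware rate gives $(\alpha\wedge\epsilon)^2/(\alpha\epsilon)^2=(\alpha\vee\epsilon)^{-2}$. ∎
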